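# Tight Tradeoffs in Privacy, Welfare, and Fairness for Facility Location in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A facility placed under differential privacy (DP) will usually miss the socially optimal site. This lowers total welfare, and it may hurt some agents more than others. Fish, Gonczarowski, Tang, and Vadhan asked whether one DP mechanism can minimize both the total loss and the largest individual loss. They studied agents on a line whose locations are within Kolmogorov–Smirnov distance $\lambda$ of a single-peaked distribution, and left gaps between their upper and lower bounds.

We determine both losses up to universal constants, in every dimension $d$ and under both pure and approximate DP. Consider $n$ agents in a ball of diameter $m$ and a failure probability $\beta$. Let $L=\ln\frac1{\beta+\delta}$, and assume $\delta\le\epsilon^2$ and $n\epsilon\ge d^2+L$. The optimal largest individual loss is of order $r=m(\lambda+L/(n\epsilon))^{1/d}$, and the optimal welfare loss is of order $rL/\epsilon$. One mechanism attains both without knowing $\lambda$ or $\beta$. A new mechanism is needed even on the line: we show that the earlier one does not meet the welfare bounds stated for it. Our guarantee also extends to data that are not single-peaked.

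## 1 Introduction

In the *facility location* problem, a planner chooses a site that minimizes the total distance to a population of agents. When the agents' locations are sensitive, the planner may be required to satisfy differential privacy [8], and must then randomize. Fish, Gonczarowski, Tang, and Vadhan [11] measure the resulting harm in two ways.

- $\mathrm{SWDIFF}$ is the welfare lost relative to the optimal site.
- $\mathrm{FAIR}$ is the largest utility loss of any one agent relative to that site.

They show that no DP mechanism keeps $\mathrm{FAIR}$ small on all datasets. They therefore keep privacy on all datasets, but ask for accuracy only on two one-dimensional families: $\mathcal{CTM}$ (collapsing towards the median) and $\mathcal{SPM}_\lambda$ (nearly single-peaked at the median). Their main result states that a widened exponential mechanism is optimal for both losses on the first family and nearly optimal on the second. They leave four directions open: closing the gaps, higher dimensions, approximate DP, and removing single-peakedness.

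We make the following contributions.

1. **Matching bounds on the line.** We remove all gaps for $\mathcal{SPM}_\lambda$. The upper bounds lose their $\ln(n\lambda)$ factors, and the term $m\lambda$ in the welfare lower bound grows to $m\lambda\ln(1/\beta)/\epsilon$. Our mechanism runs in time $O(n\log n)$ on the line.
2. **A correction.** The mechanism of [11] can lose welfare $m/(2\epsilon)$ on $\mathcal{CTM}$. This exceeds the stated bound by a factor of order $n\epsilon$, and no choice of its parameter makes it optimal. Our mechanism does attain the stated rate.
3. **Matching bounds in every dimension and under approximate DP.** On single-peaked data in $\mathbb R^d$, both losses are governed by the exponent $1/d$. Our constants do not depend on $d$.
4. **Guarantees without single-peakedness.** Our upper bounds follow from a bound that holds for every dataset. On the line, it is locally optimal for both losses under a doubling condition that allows many peaks.

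| Family | Loss | Lower bound in [11] | Upper bound stated in [11] | Optimal order (this paper) |
|---|---|---|---|---|
| $\mathcal{CTM}$ | FAIR | $\frac{mL}{n\epsilon}$ | $\frac{mL}{n\epsilon}$ | $\frac{mL}{n\epsilon}$ |
| | SWDIFF | $\frac{mL^2}{n\epsilon^2}$ | $\frac{mL^2}{n\epsilon^2}$ (†) | $\frac{mL^2}{n\epsilon^2}$ |
| $\mathcal{SPM}_\lambda$, $d=1$ | FAIR | $\frac{mL}{n\epsilon}+m\lambda$ | $\frac{mL'}{n\epsilon}+m\lambda$ | $\frac{mL}{n\epsilon}+m\lambda$ |
| | SWDIFF | $\frac{mL^2}{n\epsilon^2}+m\lambda$ | $\frac{mL'^2}{n\epsilon^2}+\frac{m\lambda L'}{\epsilon}$ (†) | $\frac{mL^2}{n\epsilon^2}+\frac{m\lambda L}{\epsilon}$ |
| $\mathcal{SPM}_\lambda$, any $d$ | FAIR | – | – | $m\left(\lambda+\frac L{n\epsilon}\right)^{1/d}$ |
| | SWDIFF | – | – | $\frac{mL}{\epsilon}\left(\lambda+\frac L{n\epsilon}\right)^{1/d}$ |

**Table 1.** Bounds under pure DP, with $L=\ln(1/\beta)$ and $L'=\ln(n\lambda/\beta)$. Earlier bounds are quoted from the theorems in the arXiv version of [11]. Those marked (†) fail for the mechanism proposed there (Section 5). The last column also holds under $(\epsilon,\delta)$-DP with $L=\ln\frac1{\beta+\delta}$. Theorem 3.3 gives the parameter ranges.

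### 1.1 Related Work

**DP Facility Location and Medians.** The closest work is [11], from which we take the model, both losses, and both one-dimensional families. Tzamos, Vlatakis-Gkaragkounis, and Zadik [21] obtain optimal rates for the distance to a one-dimensional median, given a known lower bound on the density near it. Ramsay, Jagannath, and Chenouri [19] bound the distance to multivariate depth-based medians. These are not welfare guarantees.

Haghifam, Steinke, and Ullman [12] and Kumar, Liu, Tian, and Yang [14] bound the welfare loss in $\mathbb R^d$ in terms of the effective diameter of the data. For a population spread over the whole domain, their bounds are at least of order $m/\epsilon$. Asi, Levy, and Duchi [2] obtain faster rates for convex objectives that grow polynomially from the minimizer, with extra logarithmic factors. Datasets in $\mathcal{SPM}_\lambda$ can instead have a long, nearly flat stretch beside the optimum.

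**Data-Dependent Sensitivity.** Our mechanism combines several known ideas. It builds on the exponential mechanism [15], and its exponentially discounted maximum comes from smooth sensitivity [16]. Sets of points with a small subgradient underlie the $K$-norm gradient mechanism [20] and approximations to the inverse sensitivity mechanism [1, 2]. Local dampening [10] rescales a score by local sensitivities. Comparing volumes of convex sublevel sets is a tool of Bassily, Smith, and Thakurta [3]. Our contribution here is a calibration of the sublevel sets that controls distance and welfare together, with no logarithmic loss.

## 2 Model and Preliminaries

### 2.1 Facility Location Framework

Let $V\subseteq\mathbb R^d$ be the closed Euclidean ball of diameter $m$ centered at the origin. For $d=1$ this is $[-m/2,m/2]$. A dataset is a tuple $D=(x_1,\dots,x_n)\in V^n$. As in [11] we take $n$ odd, and we assume $n\ge3$. The social cost of a site $y$ is
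$$f_D(y)=\sum_{i=1}^n\|x_i-y\|.$$

The minimizer $\mathcal T(D)\in V$ is unique. If the agents are not collinear, then $f_D$ is strictly convex. If they are collinear, then projecting onto their line shortens every distance, so $\mathcal T(D)$ is the median agent. When $d=1$ we sort the agents and write $c=(n+1)/2$, so that $\mathcal T(D)=x_c$.

### 2.2 Differential Privacy

Two datasets are *neighbors* if they differ in the location of one agent. The *distance* between two datasets is the least number of such changes that turns one into the other.

**Definition 2.1 (Differential privacy [7, 8]).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in Y]\le e^\epsilon\Pr[\mathcal M(D')\in Y]+\delta$ for all neighbors $D,D'\in V^n$ and all events $Y$. When $\delta=0$ we call it $\epsilon$-DP.

Throughout, $0<\epsilon\le1$. We use three standard facts [7].

- Privacy parameters add under adaptive composition.
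- If a score $b(D,v)$ changes by at most $1$ between neighbors, then sampling $v$ with density proportional to $e^{\epsilon b(D,v)/2}$ is $\epsilon$-DP.
- Iterating the definition gives, for datasets at distance at most $h$,
$$\Pr[\mathcal M(D)\in Y]\le e^{h\epsilon}\big(\Pr[\mathcal M(D')\in Y]+\delta/\epsilon\big).\tag{1}$$

### 2.3 Metrics for fairness and social welfare

**Definition 2.2 (SWDIFF and FAIR [11]).**
$$\mathrm{SWDIFF}(D,y)=f_D(y)-f_D(\mathcal T(D)),\qquad \mathrm{FAIR}(D,y)=\max_i\big(\|x_i-y\|-\|x_i-\mathcal T(D)\|\big).$$

The triangle inequality gives $\mathrm{FAIR}(D,y)\le\|y-\mathcal T(D)\|$. Equality holds for collinear datasets, because an agent then sits at $\mathcal T(D)$.

## 3 Overview of results and proofs

We first define the two families. The first is unchanged from [11].

**Definition 3.1 ($\mathcal{CTM}$ family).** For $d=1$, a dataset lies in $\mathcal{CTM}$ if, on each side of $x_c$, the gaps between consecutive agents do not increase as one approaches $x_c$.

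To state the second family in $\mathbb R^d$, we use the spatial distribution function [4, 13]. Let $\sigma(z)=z/\|z\|$, with $\sigma(0)=0$. For distributions $P$ and $Q$, put
$$\Sigma_P(y)=\mathbb E_{X\sim P}\,\sigma(y-X),\qquad \mathrm{KS}_d(P,Q)=\tfrac12\sup_{y\in\mathbb R^d}\|\Sigma_P(y)-\Sigma_Q(y)\|.$$
We identify a dataset with its empirical distribution. On the line, a distribution with CDF $F$ has $\Sigma(y)=F(y)+F(y^-)-1$, so $\mathrm{KS}_1$ is the usual Kolmogorov–Smirnov distance.

**Definition 3.2 ($\mathcal{SPM}$ family).** A distribution $P$ on $V$ with density $p$ is *single-peaked at its median* if some $\mu\in V$ satisfies $\Sigma_P(\mu)=0$ and
$$p(\mu+s(x-\mu))\ge p(x)\qquad\text{for all }x\ne\mu\text{ and }s\in(0,1].$$
The family $\mathcal{SPM}_\lambda$ consists of the datasets $D$ with $\mathrm{KS}_d(D,P)\le\lambda$ for some such $P$.

The first condition says that $\mu$ is the optimal site for $P$. The second, known as star unimodality [5], says that the density does not increase along any ray from $\mu$. For $d=1$ this is the family of [11].

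**Theorem 3.3 (Optimal fairness and welfare).** There is a universal constant $C$ with the following property. Let $d\ge1$, $\epsilon\in(0,1]$, $\delta\in[0,\epsilon^2]$, $\lambda\in[2/n,1]$, and $\beta\ge0$, with $0<\beta+\delta\le1/100$. Put
$$L=\ln\frac1{\beta+\delta},\qquad r=m\Big(\lambda+\frac L{n\epsilon}\Big)^{1/d},$$
and assume $n\epsilon\ge d^2+L$.

**(a)** There is an $(\epsilon,\delta)$-DP mechanism $\mathcal M^*$, independent of $\lambda$ and $\beta$, such that for every $D\in\mathcal{SPM}_\lambda$, with probability at least $1-\beta$,
$$\mathrm{FAIR}(D,\mathcal M^*(D))\le Cr\quad\text{and}\quad \mathrm{SWDIFF}(D,\mathcal M^*(D))\le C\,\frac{rL}{\epsilon}.$$

**(b)** For every $(\epsilon,\delta)$-DP mechanism $\mathcal M$ there is a $D\in\mathcal{SPM}_\lambda$ such that, with probability greater than $\beta$,
$$\mathrm{FAIR}(D,\mathcal M(D))\ge \frac rC\quad\text{and}\quad \mathrm{SWDIFF}(D,\mathcal M(D))\ge \frac{rL}{C\epsilon}.$$

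For $d=1$, both parts also hold for $\mathcal{CTM}$ with $r=mL/(n\epsilon)$.

*Proof sketch (see Sections 7.2 and 7.3 for the full proof).* For (a), we show that the optimum of a dataset in either family is stable, and then apply Theorem 3.5 below. For (b), we place the agents along the axis of a thin double cone, which leaves few of them near the center. A block of about $L/\epsilon$ agents can then move the optimum by about $r$. Whichever side the block occupies, a site on the other side costs about $r$ for each of its members. ∎

### 3.1 A mechanism for every dataset

We measure stability by the size of the region where the cost is nearly flat.

**Definition 3.4 (Stability modulus).** For a compact convex set $K\subseteq V$ and an integer $k\ge0$, let
$$S^K_D(k)=\{y\in K:\ f_D(y)\le f_D(z)+2k\|y-z\|\text{ for all }z\in K\},\qquad \omega^K_D(k)=\operatorname{diam}S^K_D(k).$$
We omit the superscript when $K=V$.

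On the line, $S_D(k)=[x_{c-k},x_{c+k}]$ for $k<c$, and $S_D(k)=V$ otherwise.

**Theorem 3.5 (Upper bound for every dataset).** There are a universal constant $C$ and an $\epsilon$-DP mechanism $\mathtt{DPLevelMed}$ with the following property. For any $D\in V^n$ and $\beta\in(0,1/3]$, put $L=\ln(1/\beta)$, $k=\lceil50L/\epsilon\rceil$, and
$$\rho=\max_{j\in\mathbb Z_{\ge0}}e^{-\epsilon j/24}\,\omega_D(2k+2j).$$
With probability at least $1-\beta$, the output $y$ satisfies
$$\mathrm{FAIR}(D,y)\le2\rho+C\,\frac{m(d+L)}{n\epsilon},\qquad \mathrm{SWDIFF}(D,y)\le4k\rho+C\,\frac{m(d+L)^2}{n\epsilon^2}.$$
For $d=1$, the terms containing $C$ can be dropped.

*Proof sketch (see Sections 7.1 and 7.2 for the full proof).* We sample from a sequence of sublevel sets of $f_D$. Their heights grow quickly enough that the sets for neighboring datasets interleave, which gives privacy. They grow slowly enough that the volumes are controlled, which gives accuracy. Doing this in all $d$ coordinates at once could cost a factor of $d$ in welfare. However, $f_D$ cannot be nearly flat in two orthogonal directions. We therefore find the hard direction privately, choose that coordinate first, and then choose the rest. ∎

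## 4 Relating FAIR and SWDIFF

We need two properties of the modulus. Note that $\omega_D^K$ is nondecreasing. It equals $\operatorname{diam}K$ for $k\ge n/2$, because $f_D$ is $n$-Lipschitz.

**Lemma 4.1 (Neighbors have similar moduli).** If $D$ and $D'$ are neighbors, then $\omega^K_D(k)\le\omega^K_{D'}(k+1)$.

*Proof.* The function $f_D-f_{D'}$ is $2$-Lipschitz, so $S^K_D(k)\subseteq S^K_{D'}(k+1)$. ∎

The next lemma says that a site with small welfare loss is close to the optimum, and hence fair. Its proof is the standard argument behind Ekeland's variational principle [9].

**Lemma 4.2 (Welfare controls distance).** If $T$ minimizes $f_D$ over $K$, then every $y\in K$ satisfies
$$f_D(y)-f_D(T)\ge2k\big(\|y-T\|-\omega^K_D(k)\big).$$

*Proof.* Let $z$ minimize $f_D(z)+2k\|z-y\|$ over $K$. The triangle inequality gives $z\in S^K_D(k)$. Also $T\in S^K_D(k)$, so $\|z-T\|\le\omega_D^K(k)$. Hence
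$$f_D(y)\ge f_D(z)+2k\|z-y\|\ge f_D(T)+2k\big(\|y-T\|-\omega_D^K(k)\big).\qquad∎$$

## 5 Suboptimality of the widened percentile mechanism

Before constructing our mechanism, we explain why the earlier one does not suffice. Let $d=1$. In our notation, the mechanism $\mathtt{DPExpMed}_\alpha$ of [11] has density proportional to $e^{-\epsilon p_\alpha(D,y)/2}$, where $p_\alpha(D,y)$ is the least $k$ such that $y$ is within $\alpha m$ of $S_D(k)$. The parameter chosen there is $\alpha^*=1/(n\epsilon)$.

**Proposition 5.1 (Welfare loss of $\mathtt{DPExpMed}_\alpha$).** Let $N=n\epsilon$ exceed a sufficiently large universal constant.

**(a)** On some $D\in\mathcal{CTM}$, $\mathtt{DPExpMed}_{\alpha^*}$ has $\mathrm{SWDIFF}\ge m/(2\epsilon)$ with probability at least $1/2$.

**(b)** For every $\alpha\in[0,1]$, on some $D\in\mathcal{CTM}$, $\mathtt{DPExpMed}_\alpha$ has $\mathrm{SWDIFF}\ge m\ln N/(20n\epsilon^2)$ with probability at least $1/2$.

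*Proof.* Put all agents at $0$, so that $\mathrm{SWDIFF}(D,y)=n|y|$. The output density is constant on $|y|\le\bar\alpha m$, where $\bar\alpha=\min(\alpha,1/2)$. So the loss is at least $n\bar\alpha m/2$ with probability at least $1/2$. This proves (a), and it proves (b) for $\alpha\ge N^{-3/2}$.

For $\alpha<N^{-3/2}$, let $J=\lfloor\ln N/(2\epsilon)\rfloor$. Put $2J+1$ agents at $0$ and the others at $\pm m/n,\pm2m/n,\dots$. Let $w=e^{-\epsilon J/2}\ge N^{-1/4}$. The unnormalized density is $1$ on $|y|\le\alpha m$ and at most $w$ elsewhere. On $|y|\le m/N$ we have $p_\alpha\le J+\lceil1/\epsilon\rceil$, so there it is at least $w/e$. Therefore
$$\Pr\Big[|y|\le\frac m{10N}\Big]\le\frac{2mN^{-3/2}+wm/(5N)}{2wm/(eN)}\le e\Big(N^{-1/4}+\frac1{10}\Big)<\frac12.$$
Since $\mathrm{SWDIFF}(D,y)\ge(2J+1)|y|$, part (b) follows. ∎

Spacing the agents of (a) evenly over a tiny interval gives a loss of the same order on $\mathcal{SPM}_\lambda$. The step that fails in [11, Section 7.2] bounds the number of agents between the output and the median by $p_\alpha-1$. That count omits the agents inside the widening window.

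## 6 Stability of the restricted datasets

We now bound the modulus on both families.

### 6.1 $\mathcal{CTM}$: collapsing datasets

**Lemma 6.1.** Every $D\in\mathcal{CTM}$ satisfies $\omega_D(k)\le6mk/n$.

*Proof.* Let $k<c$. On each side of the median, the $k$ nearest gaps are the smallest of $c-1$ gaps whose sum is at most $m$. Hence $\omega_D(k)\le2km/(c-1)\le6mk/n$. For $k\ge c$ the claimed bound exceeds $m$. ∎

### 6.2 $\mathcal{SPM}_\lambda$: nearly single-peaked datasets

The exponent $1/d$ arises because a single-peaked distribution has mass at least $s^d$ within distance $sm$ of its peak.

**Lemma 6.2.** Every $D\in\mathcal{SPM}_\lambda$ satisfies $\omega_D(k)\le10m(\lambda+k/n)^{1/d}$.

*Proof.* Take $P,p,\mu$ from Definition 3.2, and translate so that $\mu=0$. We first claim that for every unit vector $u$ and every $t\in(0,m]$,
$$\langle\Sigma_P(tu),u\rangle\ge\frac{\sqrt3}2\Big(\frac t{2m}\Big)^d.\tag{2}$$

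Since $\mathbb E\,\sigma(X)=0$, the left side equals $\mathbb E\langle\sigma(tu-X)+\sigma(X),u\rangle$. The integrand is nonnegative, because $\sigma$ is a subgradient of the norm and is therefore monotone. When $\|X\|\le t/2$, the angle between $tu-X$ and $u$ is at most $30^\circ$. The integrand is then at least
$$\psi(X):=\max\big(0,\tfrac{\sqrt3}2+\langle\sigma(X),u\rangle\big).$$
The function $\psi$ is constant along rays. With $s=t/(2m)$, single-peakedness gives
$$\int_{\|x\|\le sm}\psi(x)p(x)\,dx=s^d\int_{\|x\|\le m}\psi(x)p(sx)\,dx\ge s^d\,\mathbb E\,\psi(X)\ge\frac{\sqrt3}2s^d.$$
This proves (2).

Now let $y\in S_D(k)$ be nonzero, put $u=\sigma(y)$, and let $0<t<\|y\|$. The vector $n\Sigma_D(tu)$ is a subgradient of $f_D$ at $tu$, so
$$n\langle\Sigma_D(tu),u\rangle(\|y\|-t)\le f_D(y)-f_D(tu)\le2k(\|y\|-t).$$
Hence $\langle\Sigma_P(tu),u\rangle\le2(\lambda+k/n)$. Applying (2) and letting $t\to\|y\|$ gives $\|y\|\le5m(\lambda+k/n)^{1/d}$. The diameter of $S_D(k)$ is at most twice this. ∎

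**Sampled datasets.** For a standard Gaussian vector $g$, we have $\sigma(z)=\sqrt{\pi/2}\;\mathbb E[g\operatorname{sign}\langle g,z\rangle]$. It follows that $\mathrm{KS}_d(P,Q)$ is at most the largest value of $|P(H)-Q(H)|$ over halfspaces $H$. By the uniform convergence bound for VC classes [6], $n$ independent draws from a distribution single-peaked at its median lie in $\mathcal{SPM}_\lambda$ for $\lambda=O(\sqrt{d/n})$, with any fixed confidence. So the sampling interpretation of [11] carries over.

## 7 An optimal mechanism

### 7.1 Mechanism construction

Our basic routine releases a linear image of a good site. Its public inputs are a privacy parameter $\eta$, a compact convex set $K\subseteq V$, and a linear map $\phi:\mathbb R^d\to\mathbb R^q$ such that $\phi(K)$ has positive volume.

**Definition 7.1 (The routine $\mathtt{Level}$).** Put $\gamma=\eta/(8q)$ and $k_0=\lceil1/\gamma\rceil$. For integers $k\ge k_0$, define
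$$R_D(k)=\max_{j\in\mathbb Z_{\ge0}}e^{-\gamma j}\omega^K_D(2k+2j),\qquad A_D(k)=\Big\{y\in K:\ f_D(y)-\min_Kf_D\le4kR_D(k)\Big\}.$$
The routine $\mathtt{Level}(K,\phi,\eta)$ picks a level $k\ge k_0$ with probability proportional to $e^{-\eta k/2}\operatorname{vol}\phi(A_D(k))$. It then outputs a uniformly random point of $\phi(A_D(k))$.

We have $R_D(k)>0$, so $A_D(k)$ contains a scaled copy of $K$ and the volumes are positive. The definition of $R_D$ and Lemma 4.1 give, for neighbors $D$ and $D'$,
$$R_D(k)\le R_D(k+1)\le e^\gamma R_D(k),\qquad R_D(k)\le R_{D'}(k+1).\tag{3}$$
Lemma 4.2, applied with $2k$ in place of $k$, gives for every $y\in K$ and every minimizer $T$ of $f_D$ over $K$,
$$f_D(y)-f_D(T)\ge4k\big(\|y-T\|-R_D(k)\big).\tag{4}$$

**Lemma 7.2 ($\mathtt{Level}$ is $\eta$-DP).** For neighbors $D$ and $D'$ we have $A_D(k)\subseteq A_{D'}(k+1)$. Consequently, $\mathtt{Level}(K,\phi,\eta)$ is $\eta$-DP.

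*Proof.* Let $y\in A_D(k)$, and let $T'$ minimize $f_{D'}$ over $K$. Write $\Delta=\|y-T'\|$ and $R'=R_{D'}(k+1)$. We apply in turn (4), the $2$-Lipschitz property of $f_D-f_{D'}$, and (3):
$$4(k+1)(\Delta-R')\le f_{D'}(y)-f_{D'}(T')\le f_D(y)-f_D(T')+2\Delta\le4kR'+2\Delta.$$
Comparing the two ends gives $\Delta\le2R'$. Substituting this back gives $f_{D'}(y)-f_{D'}(T')\le4(k+1)R'$, which is the inclusion.

The output density is proportional to
$$H_D(t)=\sum_{k\ge k_0}e^{-\eta k/2}\,\mathbf 1[t\in\phi(A_D(k))].$$
The inclusion gives $H_D\le e^{\eta/2}H_{D'}$, and symmetrically $H_{D'}\le e^{\eta/2}H_D$. So the normalized densities differ by a factor of at most $e^\eta$. ∎

For $d\ge2$ we also need a score that detects a direction in which the cost is nearly flat. Such a direction arises when the agents form two large, opposed groups.

**Definition 7.3 (Polarization score).** For a unit vector $u$, let $\Gamma(u,\theta)$ be the open cone of nonzero vectors at angle less than $\theta$ from $u$. Define
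$$b_D(u,\theta)=\max_{z\in\mathbb R^d}\ \min\Big(\#\{i:x_i-z\in\Gamma(u,\theta)\},\ \#\{i:z-x_i\in\Gamma(u,\theta)\}\Big).$$

This score changes by at most $1$ between neighbors.

**Definition 7.4 (The mechanism $\mathtt{DPLevelMed}$).** Let $\eta=\epsilon/3$. If $d=1$, output $\mathtt{Level}(V,\mathrm{id},\eta)$. If $d\ge2$, proceed as follows.

1. Sample a unit vector $v$ with density proportional to $\exp(\eta\,b_D(v,45^\circ)/2)$.
2. Obtain $t$ from $\mathtt{Level}(V,\langle v,\cdot\rangle,\eta)$.
3. Let $K=\{y\in V:\langle v,y\rangle=t\}$, and let $\phi$ be the orthogonal projection onto $v^\perp\cong\mathbb R^{d-1}$. Run $\mathtt{Level}(K,\phi,\eta)$, and output the point of $K$ with the resulting projection.

Almost surely $|t|<m/2$, so Step 3 is well defined. By Lemma 7.2 and composition, the mechanism is $\epsilon$-DP.

For $d=1$ it takes $O(n\log n)$ arithmetic operations. We have $A_D(k)=V$ for $k\ge n/4$, so those levels form one geometric series. After sorting, the recursion $R_D(k)=\max(\omega_D(2k),e^{-\gamma}R_D(k+1))$ gives the remaining values of $R_D$. One outward sweep then finds the nested intervals $A_D(k)$.

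### 7.2 High probability upper bounds on loss

#### 7.2.1 Upper bounds for every dataset

**Lemma 7.5 (Accuracy of $\mathtt{Level}$).** Let $k\ge k_0+4\ln(1/\beta)/\eta$ be an integer. With probability at least $1-\beta$, the output of $\mathtt{Level}(K,\phi,\eta)$ lies in $\phi(A_D(k))$. Moreover, every point of $A_D(k)$ is within $2R_D(k)$ of every minimizer $T$ of $f_D$ over $K$.

*Proof.* The second claim follows from (4). For the first, fix $i\ge k_0$ and put
$$s=\frac{(i+1)R_D(i+1)}{iR_D(i)}.$$
By (3) and $1/i\le\gamma$, we have $1\le s\le e^{2\gamma}$. Convexity gives $T+(A_D(i+1)-T)/s\subseteq A_D(i)$. Since $\phi$ is linear,
$$\operatorname{vol}\phi(A_D(i+1))\le s^q\operatorname{vol}\phi(A_D(i))\le e^{\eta/4}\operatorname{vol}\phi(A_D(i)).$$
So the level probabilities satisfy $p_{i+1}\le e^{-\eta/4}p_i$. Summing gives
$$\sum_{i\ge k}p_i\le e^{-\eta(k-k_0)/4}\sum_{i\ge k_0}p_i\le\beta.$$
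The sets $A_D(i)$ increase with $i$, so the first claim follows. ∎

The next two lemmas show that Step 1 leaves an easy problem for Step 3.

**Lemma 7.6 (Instability forces polarization).** Let $d\ge2$ and $k\ge1$. Suppose $y,y'\in S^K_D(k)$ and $\|y-y'\|>200mk/n$. Then $u=\sigma(y'-y)$ satisfies $b_D(u,30^\circ)\ge0.4n$.

*Proof.* Put $\ell=\|y-y'\|$. The function $g(t)=f_D(y+tu)$ is convex on $[0,\ell]$. Its slopes lie in $[-2k,2k]$, because both endpoints belong to $S_D^K(k)$.

Exclude the finitely many $t$ for which $z=y+tu$ is an agent's location. Let $\theta_i$ be the angle between $x_i-z$ and $u$. Then
$$g'(t)=-\sum_i\cos\theta_i,\qquad g''(t)=\sum_i\frac{\sin^2\theta_i}{\|x_i-z\|}\ge\frac1m\sum_i\sin^2\theta_i.$$
Since $\int_0^\ell g''\le4k$ and $\ell\le m$, some such $z$ satisfies
$$\sum_i\sin^2\theta_i\le\frac{4km}\ell\le0.02n,\qquad\Big|\sum_i\cos\theta_i\Big|\le2k\le0.01n.$$

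Set $s_i=\pm1$ if $x_i-z\in\pm\Gamma(u,30^\circ)$, and $s_i=0$ otherwise. Both $1-|s_i|$ and $|s_i-\cos\theta_i|$ are at most $4\sin^2\theta_i$. So the numbers $n_\pm$ of agents with $s_i=\pm1$ satisfy $n_++n_-\ge0.92n$ and $|n_+-n_-|\le0.09n$. Both are therefore at least $0.4n$. ∎

**Lemma 7.7 (No polarization in orthogonal directions).** If $u\perp v$, then $b_D(u,45^\circ)$ and $b_D(v,45^\circ)$ cannot both exceed $n/3$.

*Proof.* Suppose they do. Let $I_+,I_-$ be the two disjoint groups of agents witnessing the first score, and let $J_+,J_-$ witness the second. No three of these four sets are pairwise disjoint, since each has more than $n/3$ members. So in the $2\times2$ table of intersections $I_\pm\cap J_\pm$, every row and every column has a nonempty entry. One of the two diagonals therefore has both entries nonempty.

This gives $i\in I_+$ and $j\in I_-$ that lie in opposite groups $J_\pm$. The cones are convex, so $x_i-x_j$ lies in $\Gamma(u,45^\circ)$ and also in one of $\pm\Gamma(v,45^\circ)$. This is impossible when $u\perp v$. ∎

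*Proof of Theorem 3.5.* In the call to $\mathtt{Level}$ with $K=V$ we have $q=1$ and $\gamma=\epsilon/24$, so $R_D(k)=\rho$. Also
$$k_0+\frac{4\ln(3/\beta)}\eta\le\frac{25+12\ln3+12L}\epsilon\le k.$$
For $d=1$, Lemma 7.5 now gives the theorem.

Let $d\ge2$. We may assume $n\epsilon\ge300(d+L)$. Otherwise, for large $C$, the claimed bounds exceed the trivial bounds $m$ and $mn$. We allow each step a failure probability of $\beta/3$.

*Step 1.* We claim that with probability at least $1-\beta/3$, no unit vector $u\perp v$ has $b_D(u,30^\circ)\ge0.4n$. This is immediate unless some $u_0$ has $b_D(u_0,30^\circ)\ge0.4n$.

In that case, every $v$ within $15^\circ$ of $u_0$ has $b_D(v,45^\circ)\ge0.4n$. This cap has normalized measure at least $9^{-d}$, because the sphere has a $\frac14$-net of size at most $9^d$ and $2\sin7.5^\circ>\frac14$. Hence
$$\Pr[b_D(v,45^\circ)\le n/3]\le9^de^{-n\epsilon/90}\le\beta/3,$$
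and Lemma 7.7 proves the claim.

On this event, Lemma 7.6 shows that every slice $K$ of $V$ orthogonal to $v$ satisfies
$$\omega^K_D(i)\le200mi/n\qquad\text{for all }i\ge1.\tag{5}$$

*Step 2.* By Lemma 7.5, with probability at least $1-\beta/3$ the chosen slice $K$ contains a point with welfare loss at most $4k\rho$. Let $z$ minimize $f_D$ over $K$. Then $\mathrm{SWDIFF}(D,z)\le4k\rho$ as well, so the same lemma gives $\|z-\mathcal T(D)\|\le2\rho$.

*Step 3.* Now $1/\gamma=24(d-1)/\epsilon$. The integer $k'=\lceil50(d+L)/\epsilon\rceil$ meets the hypothesis of Lemma 7.5 with failure probability $\beta/3$, and $\gamma\ge1/k'$. By (5), in this call
$$R_D(k')\le\max_{j\ge0}e^{-j/k'}\,\frac{400m(k'+j)}n=\frac{400mk'}n.$$
So with probability at least $1-\beta/3$, the output $y$ satisfies
$$\|y-z\|\le\frac{800mk'}n,\qquad f_D(y)-f_D(z)\le\frac{1600mk'^2}n.$$
Adding the bounds from Steps 2 and 3 completes the proof. ∎

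#### 7.2.2 Upper bounds over $\mathcal{CTM}$ and $\mathcal{SPM}_\lambda$

*Proof of Theorem 3.3(a).* First let $\delta=0$, and take $\mathcal M^*=\mathtt{DPLevelMed}$. We treat $\mathcal{CTM}$ as the case $d=1$, $\lambda=0$. By Lemmas 6.1 and 6.2, and since $k\ge24/\epsilon$,
$$\rho\le20m\Big(\lambda+\frac kn\Big)^{1/d}\max_{j\ge0}e^{-j/k}\Big(1+\frac jk\Big)=20m\Big(\lambda+\frac kn\Big)^{1/d}=O(r).$$

It remains to bound the additive terms of Theorem 3.5. Write $N=n\epsilon\ge d^2+L$. Using $d^{2/d}\le3$ and $L\ge1$,
$$\frac LN\le\Big(\frac LN\Big)^{1/d}\le\frac rm,\qquad\frac{d^2}N\le\Big(\frac{d^2}N\Big)^{1/d}\le\frac{3r}m.$$
Hence $m(d+L)/N\le4r$ and $m(d+L)^2/(N\epsilon)\le8rL/\epsilon$, as required.

Now let $\delta>0$. The mechanism $\mathcal M^*$ runs $\mathtt{DPLevelMed}$ and checks its output against the bounds of Theorem 3.5 for failure probability $\delta/4$. If a bound is violated, it outputs $\mathcal T(D)$ instead. Theorem 3.5 holds on *every* dataset, so this changes each output distribution by at most $\delta/4$ in total variation. Since $(1+e^\epsilon)\delta/4\le\delta$, the mechanism $\mathcal M^*$ is $(\epsilon,\delta)$-DP.

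The replacement never increases either loss. If $\beta\ge\delta$, we apply Theorem 3.5 with failure probability $\beta$. If $\beta<\delta$, we use its bounds for $\delta/4$, which now hold with certainty. In both cases the relevant logarithm is at most $L+\ln8\le2L$, so only the constants above change. ∎

### 7.3 Information-theoretic lower bounds on loss

Throughout this subsection the parameters are as in Theorem 3.3, so $L\ge\ln100$. We identify $\mathbb R$ with the first coordinate axis. Like [11], we use a two-point argument. Our pairs also force a steep cost between their two optima, which is what strengthens the welfare bound.

**Lemma 7.8 (Two-point bound for both losses).** Let $D_+$ and $D_-$ be datasets on the axis at distance at most $L/(4\epsilon)$. Let $t\in\mathbb R$, $b\ge0$, and $s>0$. Suppose at least $(n+s)/2$ agents of $D_+$ lie in $[t+b,\infty)$, and at least $(n+s)/2$ agents of $D_-$ lie in $(-\infty,t-b]$. Then every $(\epsilon,\delta)$-DP mechanism, on one of these two datasets, has both $\mathrm{FAIR}\ge b$ and $\mathrm{SWDIFF}\ge sb$ with probability greater than $\beta$.

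*Proof.* Consider a site $y$ with first coordinate $y_1\le t$. The median of $D_+$ is at least $t+b$, so $\mathrm{FAIR}(D_+,y)\ge b$. Projecting $y$ onto the axis does not increase $f_{D_+}$. To the left of $t+b$, the slope of $f_{D_+}$ along the axis is at most $-s$. Hence $\mathrm{SWDIFF}(D_+,y)\ge sb$. Symmetrically, both bounds hold for $D_-$ when $y_1\ge t$.

Suppose each of these two events had probability at most $\beta$ on its dataset. By (1) and $\delta/\epsilon\le\sqrt\delta$,
$$0.99\le\Pr[\mathcal M(D_+)_1>t]\le e^{L/4}(\beta+\sqrt\delta)\le2e^{-L/4}<0.7,$$
a contradiction. ∎

Let $h$ be the largest odd integer not exceeding $L/(4\epsilon)$. Then $L/(12\epsilon)\le h\le n/4$, and $n-h$ is even.

#### 7.3.1 Lower bounds over $\mathcal{CTM}$

*Proof of Theorem 3.3(b) for $\mathcal{CTM}$.* Let $B$ consist of the points $\pm(i-\frac12)m/n$ for $1\le i\le(n-h)/2$. Put
$$a=\Big(\lceil h/4\rceil-\frac12\Big)\frac mn\ge\frac{hm}{8n},$$
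and form $D_\pm$ by adding $h$ agents at $\pm a$ to $B$.

At most $h/4$ points of $B$ lie in $(0,a)$. So at least $(n+h/2)/2$ agents of $D_+$ lie in $[a,\infty)$. More than $n/2$ lie in $(-\infty,a]$, so the median is $a$. All gaps equal $m/n$, apart from the zero gaps at the median. Hence $D_+\in\mathcal{CTM}$, and likewise $D_-\in\mathcal{CTM}$. Apply Lemma 7.8 with $t=0$, $b=a$, and $s=h/2$. ∎

#### 7.3.2 Lower bounds over $\mathcal{SPM}_\lambda$

We first reduce membership in $\mathcal{SPM}_\lambda$ to a one-dimensional condition. Call a density $g$ on the line *$d$-peaked at $\mu$* if $g(t)/|t-\mu|^{d-1}$ does not increase as $t$ moves away from $\mu$ on either side. This is the generalized unimodality of Olshen and Savage [17]. Mixtures of densities that are $d$-peaked at $\mu$ are again $d$-peaked at $\mu$.

**Lemma 7.9 (Lifting from the line).** Let $G$ be a distribution on $[-m/4,m/4]$ whose density $g$ is bounded and $d$-peaked at its median $\mu$. If $D$ lies on the axis and $\mathrm{KS}_1(D,G)\le\lambda/2$, then $D\in\mathcal{SPM}_\lambda$.

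*Proof.* For $d=1$, take $P=G$. For $d\ge2$, let $P$ be the law of $(Z,\ \tau|Z-\mu|W)$. Here $Z\sim G$, the vector $W$ is independent and uniform in the unit ball of $\mathbb R^{d-1}$, and $\tau>0$ is small enough that $P$ is supported in $V$.

The density of $P$ is proportional to $g(t)/|t-\mu|^{d-1}$ on a double cone with apex $\mu$, and is zero elsewhere. So it does not increase along rays from $\mu$. Also $\Sigma_P(\mu)=0$, because $\operatorname{sign}(Z-\mu)$ and $W$ are independent and symmetric. Thus $P$ is single-peaked at its median.

The inequality $\|\sigma(z)-\sigma(z')\|\le2\|z-z'\|/\|z\|$ gives
$$\|\Sigma_P(y)-\Sigma_G(y)\|\le\mathbb E\min\Big(2,\frac{2\tau m}{|y_1-Z|}\Big).$$
Since $g$ is bounded, this tends to $0$ uniformly in $y$ as $\tau\to0$.

For $y$ off the axis, the curve $t\mapsto\sigma(y-te_1)$ has length $\pi$. Integration by parts therefore gives
$$\|\Sigma_D(y)-\Sigma_G(y)\|\le\pi\,\mathrm{KS}_1(D,G).$$
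For $y$ on the axis, the same holds with $2$ in place of $\pi$. So $\mathrm{KS}_d(D,G)\le\pi\lambda/4<\lambda$, and hence $\mathrm{KS}_d(D,P)\le\lambda$ for small $\tau$. ∎

By the *$j$ mid-quantiles* of a continuous distribution we mean its quantiles at the levels $(i-\frac12)/j$, for $1\le i\le j$. They are within $\mathrm{KS}_1$-distance $1/(2j)$ of that distribution.

*Proof of Theorem 3.3(b) for $\mathcal{SPM}_\lambda$.* Put
$$\kappa=\frac hn,\qquad w=\frac14\max\Big(\kappa,\frac\lambda8\Big),\qquad a=\frac m8\,w^{1/d}.$$
We have $w\ge(\kappa+\lambda)/36$ and $\kappa\ge L/(12n\epsilon)$. So $a=\Omega(r)$, with a constant independent of $d$.

Let $Q$ have density proportional to $(|t|+a)^{d-1}$ on $[-m/4,m/4]$. For $|\mu|\le a$, the ratio $(|t|+a)/|t-\mu|$ does not increase as $t$ moves away from $\mu$. So $Q$ is $d$-peaked at *every* point of $[-a,a]$. Its central mass is small:
$$Q([-a,a])=\frac{(2a)^d-a^d}{(m/4+a)^d-a^d}\le\Big(\frac{8a}m\Big)^d=w.$$

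Let $B$ be the $n-h$ mid-quantiles of $Q$, which are symmetric about $0$. If the $i$-th positive one is below $a$, then $i-\frac12<(n-h)w/2$. Hence at most $(n-h)w$ points of $B$ lie in $(0,a)$.

We now construct $D_+$, and let $D_-$ be its mirror image.

*Case 1: $\kappa\ge\lambda/8$.* Let $U$ be uniform on $[a/2,a]$, and form $D_+$ by adding the $h$ mid-quantiles of $U$ to $B$. Put $G=(1-\kappa)Q+\kappa U$. Then $\mathrm{KS}_1(D_+,G)\le1/n\le\lambda/2$. Since $w=\kappa/4$,
$$G\big((-\infty,a/2]\big)\le\frac{(1-\kappa)(1+w)}2<\frac12<G\big((-\infty,a]\big).$$
So the median of $G$ lies in $[a/2,a]$, where both $Q$ and $U$ are $d$-peaked. By Lemma 7.9, $D_+\in\mathcal{SPM}_\lambda$. The number of agents in $[a/2,\infty)$ is at least
$$h+\frac{n-h}2-\frac h4=\frac{n+h/2}2.$$

*Case 2: $\kappa<\lambda/8$.* Move each point of $B$ in $(-a,a)$ to the nearer of $\pm a$. Form $D_+$ by adding $h$ agents at $a$. Since $w=\lambda/32$,
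$$\mathrm{KS}_1(D_+,Q)\le\kappa+\frac1{2n}+w\le\frac\lambda8+\frac\lambda4+\frac\lambda{32}<\frac\lambda2.$$
Lemma 7.9 with $G=Q$ gives $D_+\in\mathcal{SPM}_\lambda$. Here $(n+h)/2$ agents lie in $[a/2,\infty)$.

In both cases $D_-\in\mathcal{SPM}_\lambda$ by symmetry, and $D_+$ and $D_-$ differ only in the $h$ added agents. Apply Lemma 7.8 with $t=0$, $b=a/2$, and $s=h/2$. It gives $\mathrm{FAIR}\ge a/2=\Omega(r)$ and $\mathrm{SWDIFF}\ge ha/4=\Omega(rL/\epsilon)$. ∎

#### 7.3.3 Lower bounds without single-peakedness

On the line, the modulus also gives a lower bound near every dataset.

**Theorem 7.10 (Local optimality on the line).** Let $d=1$, and assume $j=\lfloor L/(16\epsilon)\rfloor\ge1$. Fix any $D\in V^n$, and let $\mathcal N$ be the set of datasets within distance $2j$ of $D$.

**(a)** Every $(\epsilon,\delta)$-DP mechanism, on some dataset in $\mathcal N$, has $\mathrm{FAIR}\ge\omega_D(j)/2$ and $\mathrm{SWDIFF}\ge j\,\omega_D(j)$ with probability greater than $\beta$.

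**(b)** Suppose $\omega_D(2i)\le\Lambda\,\omega_D(i)$ for all $i\ge j$. Then on every dataset in $\mathcal N$, with probability at least $1-\beta$, the mechanism $\mathcal M^*$ matches both bounds up to a factor depending only on $\Lambda$.

*Proof.* (a) Form $D_+$ by moving the $2j$ leftmost agents to $m/2$. Form $D_-$ by moving the $2j$ rightmost agents to $-m/2$. These datasets are at distance at most $4j\le L/(4\epsilon)$. Since $j\le n/16$, the dataset $D_+$ has at least $c+j$ agents in $[x_{c+j},\infty)$, and $D_-$ has at least $c+j$ in $(-\infty,x_{c-j}]$. Apply Lemma 7.8 with $t=(x_{c-j}+x_{c+j})/2$, $b=\omega_D(j)/2$, and $s=2j+1$.

(b) For $D'\in\mathcal N$, Lemma 4.1 and the doubling condition give
$$\omega_{D'}(i)\le\omega_D(i+2j)\le\Lambda\,(2+i/j)^{\log_2\Lambda}\,\omega_D(j).$$
As in Section 7.2.2, $\mathcal M^*$ satisfies the bounds of Theorem 3.5 with $k=O(L/\epsilon)=O(j)$. Since $\epsilon j=\Omega(1)$, the exponential discount in $\rho$ absorbs the polynomial factor above. Hence $\rho=O_\Lambda(\omega_D(j))$. ∎

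## 8 Discussion

Theorem 3.3 shows that welfare and fairness can be optimized together on nearly single-peaked data, up to universal constants. This confirms the qualitative conclusion of [11], with a different mechanism, and extends it to every dimension and to approximate DP. The optimal welfare loss is of order $L/\epsilon$ times the optimal individual loss. Allowing $\delta>0$ helps only by capping $\ln(1/\beta)$ at about $\ln(1/\delta)$. The dimension has a much larger effect: already in the plane, the factor $\lambda+L/(n\epsilon)$ is replaced by its square root.

Several questions remain. Our bounds match when $n\epsilon\ge d^2+L$. For smaller populations Theorem 3.5 still applies, but we have not shown that its welfare bound is tight on $\mathcal{SPM}_\lambda$. For $d\ge2$ our result is information-theoretic, and a polynomial-time implementation would be valuable. Finally, we have not optimized constants, so a tradeoff between welfare and fairness may still appear in the leading constants.
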